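\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hmu}{\widehat{\mu}_n}

\begin{document}

\title{Penalized Spline M-Estimators for Functional Data:\\ Sharp Growth Conditions and Exact Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized spline M-estimators recover a location function from $n$ curves observed at about $m$ random points each. Kalogridis (2025) obtained their rate of convergence when the number of knots grows more slowly than $n^{1/3}$. We show that only the effective dimension $d$ of the fit has to be restricted, and we find the exact restriction. With two moments of the score and equally many points per curve, the rate holds for all convex losses if and only if $d=O(\min\{n,(nm)^{1/2}\})$. With $\alpha$ moments the range extends to $d=O(\min\{n^{\alpha-1},(nm)^{1-1/\alpha}\})$, and beyond it unpenalized fits can be inconsistent. For bounded scores, such as those of the Huber and quantile losses, $d\log d=o(nm)$ suffices, so $d$ may be arbitrarily large relative to $n$. In all these ranges we also obtain an asymptotically linear representation. It yields the leading terms of the integrated squared error and, for densely sampled curves, a functional central limit theorem. The main tool is a deterministic bound on the local error by the maximal function of local noise levels.
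\end{abstract}

\section{Introduction}

Functional data are recorded at finitely many points, and often with heavy-tailed errors. We study the estimation of a location function $\mu_0$ from observations
\begin{align}
\label{eq:model}
Y_{ij}=\mu_0(T_{ij})+\epsilon_{ij},\qquad \epsilon_{ij}=U_i(T_{ij})+\eta_{ij},\quad (j=1,\ldots,m_i;\ i=1,\ldots,n),
\end{align}
where the $U_i$ are independent and identically distributed (i.i.d.) processes on $[0,1]$, the $\eta_{ij}$ are i.i.d. measurement errors and the $T_{ij}$ are random sampling points. Let $m$ denote the harmonic mean of the $m_i$. For a mean function with $r$ derivatives, \citet{CY} showed that the optimal squared $\mathcal L^2$ error is of order $n^{-1}+(nm)^{-2r/(2r+1)}$, and \citet{Xiao} attained this order with least-squares penalized splines.

Robust estimators replace the square by a general convex loss. \citet{KVA} treated smoothing splines of this type, \citet{KNC} extended them to multidimensional domains, and \citet{SY} studied kernel versions. The work closest to ours is that of \citet{Kal}, who considers splines with $K$ knots and penalty $\lambda\|f^{(r)}\|^2$ in model \eqref{eq:model} with $\eta_{ij}=0$, the noise process being part of $U_i$. Put $d=\min(K,\lambda^{-1/(2r)})$. For $\mu_0\in\mathcal C^j$ with $j\ge r$, Theorem~1 of that paper yields
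\begin{align}
\label{eq:old}
\|\hmu-\mu_0\|^2=O_\PP\Big(\frac1n+\frac d{nm}+K^{-2j}+\lambda^2d^{2r}\Big)
\end{align}
under three growth conditions, one of which is $K^3=o(n^{1-\varepsilon})$ for some $\varepsilon>0$. The exponent $3$ becomes $2$ for Lipschitz scores. The proof keeps a whole ball of candidate fits uniformly close to $\mu_0$, which requires $d$ times the right side of \eqref{eq:old} to tend to zero. Such an argument cannot reach $d\ge n$, however densely the curves are observed.

Sharper expansions are known in other settings. Linear representations of spline M-estimators go back to \citet{Cox}; see also \citet{SC}. \citet{MD} give one for smoothing splines and functional data with bounded $m_i$ and more than four moments of the score. For independent observations and no penalty, the locality of splines has been used to weaken growth conditions by \citet{Huang} for least squares and by \citet{CFS} for general losses. We know of no result that determines when \eqref{eq:old} holds.

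This paper answers that question. Theorem~\ref{thm:main} replaces the three growth conditions by much weaker ones involving only $d$, and for bounded scores it leaves only a condition on the coverage of the design. It also dispenses with two assumptions on the score, allows every continuous $\mu_0$, replaces the bias terms of \eqref{eq:old} by the exact bias, and shows that the estimator is asymptotically linear. Theorem~\ref{thm:sharp} shows that the remaining growth condition is necessary. In particular, \eqref{eq:old} is false without a growth condition, even for even losses with Lipschitz scores.

Section~\ref{sec:2} defines the estimators. Section~\ref{sec:3} contains the localization inequality and the main result, Section~\ref{sec:4} proves sharpness and Section~\ref{sec:5} concludes. Three technical lemmas are proved in the appendix.

\section{Penalized Spline M-Estimators and Their Effective Dimension}
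\label{sec:2}

Fix integers $p>r\ge1$ and let $S$ be the space of splines of order $p$ on $[0,1]$ with $K\ge 1$ simple interior knots. For $\lambda\in[0,1]$, the estimator $\hmu$ is any minimizer over $S$ of
\begin{align*}
L_n(f)=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}\rho\big(Y_{ij}-f(T_{ij})\big)+\lambda\|f^{(r)}\|^2 .
\end{align*}
Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L^2([0,1])$, and we set $\|f\|_{r,\lambda}^2=\|f\|^2+\lambda\|f^{(r)}\|^2$. We also allow $K=\infty$, meaning that $S$ is the Sobolev space $H^r$ and $\lambda>0$. This is the smoothing spline. We write $P_n$ for the weighted average $n^{-1}\sum_im_i^{-1}\sum_j$ and assume the following throughout.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\rho:\mathbb R\to\mathbb R_+$ is convex. Its right derivative, the score, is denoted by $\psi$.
\item\label{A2} If $K<\infty$, the ratio of the largest to the smallest knot spacing is bounded.
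\end{enumerate}
The letters $c,C$ denote positive constants that do not depend on $n$, $K$, $\lambda$ or the $m_i$.

The effective dimension $d=\min(K,\lambda^{-1/(2r)})$ covers both knot regimes of \citet{CKO}. Since $d\le K$, we can merge consecutive knot intervals into disjoint \emph{cells} $I_1,I_2,\ldots$, numbered from left to right, of length between $c/d$ and $C/d$. For $K=\infty$ any such partition will do. Define
\begin{align*}
|g|_k^2=d\int_{I_k}g^2+d^{1-2r}\int_{I_k}|g^{(r)}|^2,\qquad \Theta_k(g)=\lambda d\int_{I_k}|g^{(r)}|^2 .
\end{align*}
Thus $|\cdot|_k$ is the $H^r$ norm on the cell after dilation by $d$. We use four standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} By Sobolev's inequality, $\sup_{I_k}|g|+\int_{I_k}|g'|\le C_1|g|_k$, and $|g(s)-g(t)|\le C(d|s-t|)^{1/2}|g|_k$ on $I_k$. For a signed measure $\Lambda$ on $I_k$, write $\Lambda(g)=\int g\dd\Lambda$ and $[\Lambda]=\sup_J|\Lambda(J)|$, where $J$ runs over the subintervals of $I_k$. Integration by parts gives
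\begin{align*}
|\Lambda(g)|\le[\Lambda]\Big(\sup_{I_k}|g|+\int_{I_k}|g'|\Big)\le C_1[\Lambda]\,|g|_k .
\end{align*}
\item\label{F2} For $g\in S$ we have $|g|_k^2\asymp d\int_{I_k}g^2+\Theta_k(g)$. This is an identity if $d=\lambda^{-1/(2r)}$, and follows from Markov's inequality for polynomials if $d=K$. Consequently $d^{-1}\sum_k|g|_k^2\asymp\|g\|_{r,\lambda}^2$, $\|g^{(j)}\|\le Cd^j\|g\|_{r,\lambda}$ for $j\le r$, and $\|g^{(j)}\|_\infty\le Cd^{j+1/2}\|g\|_{r,\lambda}$ for $j<r$.
\item\label{F3} There is a linear projector $\Pi$ onto $S$ such that, for each knot interval $\Delta$, $0\le i\le j\le p$ and $v\in H^j$,
\begin{align*}
\|(v-\Pi v)^{(i)}\|_{\mathcal L^2(\Delta)}\le CK^{i-j}\|v^{(j)}\|_{\mathcal L^2(\widetilde\Delta)},
\end{align*}
where $\widetilde\Delta$ consists of $\Delta$ and at most $p-1$ neighbours on either side \citep[Section~4]{BBSV}. For $K=\infty$, $\Pi$ is the identity.
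\item\label{F4} For $1\le\ell\le d$ and an interval $J$ of length at most $1/d$, there is $g\in S$ with $0\le g\le1$, $g=1$ on $J$, support in an interval of length $C\ell/d$, and $\|g^{(r)}\|^2\le C(d/\ell)^{2r-1}$. To obtain it, keep a subset of knots with spacings of order $\ell/d$ and add the resulting B-splines whose supports meet $J$.
\end{enumerate}

\section{Asymptotic Theory}
\label{sec:3}
\subsection{Preliminaries}

A robust loss grows quadratically near its minimum on average, but only linearly far from it. We describe this by $\phi(a)=a\min(a,1)$. A global comparison of objective values controls only a sum of terms $\phi(|f|_k)$, which does not control the $\mathcal L^2$ norm. The next lemma closes this gap. For a nonnegative sequence $\tau$ indexed by the cells, let
\begin{align*}
(\cM\tau)_k=\sup_{j\ge0}\frac1{2j+1}\sum_{|l-k|\le j}\tau_l .
\end{align*}
The Hardy--Littlewood maximal theorem states that $\sum_k(\cM\tau)_k^2\le C\sum_k\tau_k^2$.

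\begin{lemma}
\label{lem:loc}
Let $f\in S$, $a_k=|f|_k$ and $\tau_k\in[0,\infty)$. Let $\Lambda_k$ be signed measures on $I_k$ such that
\begin{align}
2\lambda d\,\langle f^{(r)},g^{(r)}\rangle&=\sum_k\Lambda_k(g)&&\text{for all }g\in S,\label{eq:E}\\
[\Lambda_k]&\le C_0\min(a_k+\tau_k,1)&&\text{for all }k,\label{eq:H1}\\
\Theta_k(f)-\Lambda_k(f)&\ge c_0\,\phi(a_k)&&\text{whenever }a_k\ge\tau_k.\label{eq:H2}
\end{align}
Then $a_k\le C(\cM\tau)_k$ for every $k$, where $C$ depends only on $c_0,C_0,p,r$ and the mesh constants. In particular, for every $\gamma\ge0$,
\begin{align}
\label{eq:tail}
\sum_ka_k^2\,1(a_k>C\gamma)\le C\sum_k\tau_k^2\,1(\tau_k>\gamma).
\end{align}
\end{lemma}

The proof tests \eqref{eq:E} with a weighted copy of $f$, a device from finite element analysis \citep{NS,DDW}. Its first step is similar to the doubling argument of \citet{PQS}. Because $\phi$ grows only linearly, the width of the weight must depend on the size of $f$.

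\begin{proof}
Change variables to $x=dt\in[0,d]$, so that the cells have length of order one. Let $x_l$ be the left endpoint of $I_l$, and put $\theta=\lambda d^{2r}\le1$ and $y_l^2=\int_{I_l}|f^{(r)}|^2$. Then $a_l^2=\int_{I_l}f^2+y_l^2$, $\Theta_l(f)=\theta y_l^2$, and the left side of \eqref{eq:E} is $2\theta\int f^{(r)}g^{(r)}$. Let $A\ge1$ be a constant to be chosen. Until it is fixed, no constant depends on $A$.

\emph{Step 1: choice of a centre.} Put $\ell(a)=\min\{d,\max(1,\theta a)^{1/(2r)}\}$. Both $\ell(a)$ and $a/\ell(a)$ are continuous and nondecreasing. Fix $k$ with $a_k>0$, and let $\beta$ be the least number such that
\begin{align*}
a_l\le\beta+\frac{\beta}{A\ell(\beta)}|x_l-x_k|\quad\text{for all }l.
\end{align*}
Then $\beta\ge a_k$, and equality holds for some $l=o$. Set $a=a_o\ge\beta$, $\ell=\ell(a)$ and $L=A\ell$. The triangle inequality and the two monotonicity properties give
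\begin{align}
\label{eq:growth}
a_l\le a\big(1+|x_l-x_o|/L\big)\quad\text{for all }l,\qquad |x_o-x_k|\le La/\beta .
\end{align}
Let $w(x)=1/\cosh((x-x_o)/L)$ if $L<d$, and $w\equiv1$ otherwise. In both cases $w(x)\asymp e^{-|x-x_o|/L}$ on $[0,d]$ and $|w^{(j)}|\le CL^{-j}w$ for $j\le r$. With $w_l=w(x_l)$, define
\begin{align*}
\cE=\sum_lw_l\{\phi(a_l)+\theta y_l^2\},\qquad Z=\sum_lw_l\big(1+|x_l-x_o|/L\big)\tau_l .
\end{align*}
Put $L'=La/\beta\ge L$. By \eqref{eq:growth}, the coefficient of $\tau_l$ in $Z$ is at most $Ce^{-|x_l-x_k|/(2L')}$. Hence
\begin{align}
\label{eq:Z}
Z\le CL'(\cM\tau)_k=CA\ell\,(a/\beta)(\cM\tau)_k .
\end{align}

\emph{Step 2: $\cE\ge c\,\ell\phi(a)$.} If $\ell=1$, the term $l=o$ suffices. If $\ell>1$, then $\theta a\ge\ell^{2r}$, so $a>1$ and $\phi(a)=a$. Take an interval $J\supset I_o$ that is a union of cells and has length between $\ell$ and $C\ell$. On its cells, $w_l\ge c$ and $a_l\le Ca$, so that $\phi(a_l)\ge ca_l^2/a$. Sobolev's inequality on $J$ gives
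\begin{align*}
\cE\ge\frac ca\Big(\int_Jf^2+\ell^{2r}\int_J|f^{(r)}|^2\Big)\ge\frac{c\ell}a\Big(\sup_Jf^2+y_o^2\Big)\ge c\ell a .
\end{align*}

\emph{Step 3: an upper bound for $\cE$.} Take $g=\Pi(wf)$ in \eqref{eq:E} and put $g_l=g-w_lf=\Pi((w-w_l)f)$. Then
\begin{align}
\label{eq:test}
\sum_lw_l\{2\theta y_l^2-\Lambda_l(f)\}\le\sum_l|\Lambda_l(g_l)|+2\theta\sum_ly_l\|g_l^{(r)}\|_{\mathcal L^2(I_l)} .
\end{align}
We use the elementary inequality $\min(\tau,1)u\le\tau\min(u,1)$ for $0\le u\le\tau$. If $a_l<\tau_l$, it and \eqref{eq:H1} give $|\Lambda_l(f)|+\phi(a_l)\le C\tau_l\min(a_l,1)$. On the other cells \eqref{eq:H2} applies. By \eqref{eq:growth}, the left side of \eqref{eq:test} is therefore at least $c\cE-C\min(a,1)Z$.

If $L\ge d$, the right side of \eqref{eq:test} vanishes. Suppose that $L<d$. Let $\widetilde I_l$ be the union of the cells $I_{l'}$ with $|l'-l|\le p$, and let $\widetilde a_l$ be the largest of the corresponding $a_{l'}$. On $\widetilde I_l$ we have $w\asymp w_l$ and $|w-w_l|\le Cw_l/L$. Leibniz's rule and \ref{F3} give
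\begin{align*}
|g_l|_l\le\frac{Cw_l\widetilde a_l}L,\qquad
\int_{I_l}|g_l^{(r)}|^2\le Cw_l^2\int_{\widetilde I_l}\Big(L^{-2}|f^{(r)}|^2+\sum_{j<r}L^{2(j-r)}|f^{(j)}|^2\Big).
\end{align*}
Since $\min(a_l+\tau_l,1)\widetilde a_l\le2\phi(\widetilde a_l)+\tau_l\min(\widetilde a_l,1)$, the first sum on the right of \eqref{eq:test} is at most $CA^{-1}\cE+C\min(a,1)Z$.

For the second sum, let $0<\varepsilon<1$ and divide $[0,d]$ into intervals of length between $\varepsilon L/2$ and $\varepsilon L$. On each of them $w$ varies by a bounded factor, and the interpolation inequality
\begin{align*}
\int|f^{(j)}|^2\le C(\varepsilon L)^{2(r-j)}\int|f^{(r)}|^2+C(\varepsilon L)^{-2j}\int f^2
\end{align*}
holds. Therefore
\begin{align*}
\theta\sum_{j<r}L^{2(j-r)}\int w|f^{(j)}|^2\le C\varepsilon^2\cE+C_\varepsilon\theta L^{-2r}\int wf^2 .
\end{align*}
By \eqref{eq:growth}, $\int wf^2\le CLa^2$. As $\ell<d$, we have $\theta\ell^{-2r}=\min(\theta,1/a)$, and so $\theta L^{1-2r}a^2\le A^{-1}\ell\phi(a)$. The Cauchy--Schwarz and Young inequalities now bound the second sum by $C(A^{-1}+\varepsilon)\cE+C_\varepsilon A^{-1}\ell\phi(a)$. In all cases,
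\begin{align*}
c\,\cE\le C\min(a,1)Z+C(A^{-1}+\varepsilon)\cE+C_\varepsilon A^{-1}\ell\phi(a).
\end{align*}

\emph{Step 4: conclusion.} Fix $\varepsilon$ small and then $A$ large. By Step~2 the last two terms can be absorbed on the left, and we obtain $\ell\phi(a)\le C\min(a,1)Z$, that is, $\ell a\le CZ$. With \eqref{eq:Z} this gives $a_k\le\beta\le C(\cM\tau)_k$.

Finally, $\cM\tau\le\gamma+\cM\tau'$ with $\tau'_l=\tau_l1(\tau_l>\gamma)$. Thus $a_k\le2C(\cM\tau')_k$ whenever $a_k>2C\gamma$, and \eqref{eq:tail} follows from the maximal theorem.
\end{proof}

We next describe the linear smoother that approximates $\hmu$. Let $\pi$ be a fixed weight function, bounded away from zero and infinity, and give $S$ the inner product
\begin{align*}
\langle f,g\rangle_*=\int_0^1\pi fg+2\lambda\langle f^{(r)},g^{(r)}\rangle .
\end{align*}
Its norm is equivalent to $\|\cdot\|_{r,\lambda}$. Let $\cK_t\in S$ be the reproducing kernel, so that $\langle\cK_t,g\rangle_*=g(t)$. For $v\in\mathcal L^2$, define $\cA v\in S$ by $\langle\cA v,g\rangle_*=\int\pi vg$ for all $g\in S$.

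\begin{lemma}
\label{lem:lin}
The following assertions hold as $d\to\infty$.
\begin{enumerate}
\item $\|\cA v\|\le C\|v\|$ and $\|\cA v-v\|\to0$ for $v\in\mathcal L^2$. If $v$ is continuous, then $\|\cA v-v\|_\infty\to0$.
\item $\|\cA v-v\|^2$ is
\begin{align*}
&O(d^{-2\beta})&&\text{if $v$ is H\"older smooth of order }\beta\in(0,r],\\
&O(K^{-2j}+\lambda^2d^{2r})&&\text{if }v\in H^j,\ r\le j\le p,\\
&O(K^{-2j}+\lambda^2d^{2r-1})&&\text{if }v\in H^j,\ r<j<p.
\end{align*}
\item $\|\cK_t\|^2\asymp d$, uniformly in $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound $\|\cA v\|\le C\|v\|$ follows on taking $g=\cA v$. For $v\in H^j$ with $r\le j\le p$ and $s=\Pi v$,
\begin{align*}
\langle\cA v-s,g\rangle_*=\int\pi(v-s)g-2\lambda\langle s^{(r)},g^{(r)}\rangle .
\end{align*}
Hence \ref{F2} and \ref{F3} give
\begin{align}
\label{eq:bias}
\|v-s\|+\|\cA v-s\|_{r,\lambda}\le CK^{-j}\|v^{(j)}\|+C\lambda d^r\|v^{(r)}\| .
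\end{align}
If $r<j<p$, then $s$ is bounded in $H^{r+1}$, and one integration by parts gives $|\langle s^{(r)},g^{(r)}\rangle|\le C\|g^{(r-1)}\|_\infty\le Cd^{r-1/2}\|g\|_{r,\lambda}$. For H\"older $v$, extension and mollification produce $v_d$ with $\|v-v_d\|\le Cd^{-\beta}$ and $\|v_d^{(r)}\|\le Cd^{r-\beta}$, and we apply \eqref{eq:bias} to $v_d$ with $j=r$. This proves Part~2.

For bounded $v$, the function $f=\cA v$ satisfies \eqref{eq:E} with $\Lambda_k(g)=d\int_{I_k}\pi(v-f)g$. Moreover,
\begin{align*}
[\Lambda_k]\le C(a_k+\|v\|_\infty),\qquad\Theta_k(f)-\Lambda_k(f)\ge ca_k^2-Ca_k\|v\|_\infty .
\end{align*}
Take $\tau_k$ to be a large multiple of $\|v\|_\infty$, and scale $v$ so that all $a_k+\tau_k\le1$. Lemma~\ref{lem:loc} then gives $\|\cA v\|_\infty\le C\|v\|_\infty$. For smooth $v$ we have $\|\Pi v-v\|_\infty\to0$ by \ref{F3}, and $\|\cA v-\Pi v\|_\infty=O(d^{1/2-r})$ by \eqref{eq:bias} and \ref{F2}. Part~1 follows by density.

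Finally, $\|\cK_t\|_*^2=\cK_t(t)=\sup_gg(t)^2/\|g\|_*^2\asymp d$, by \ref{F2} and by \ref{F4} with $\ell=1$. This gives the upper bound in Part~3. The lower bound follows from $cd^2\le\|\cK_t\|_\infty^2\le C\|\cK_t\|(\|\cK_t\|+\|\cK_t'\|)\le Cd^{3/2}\|\cK_t\|$.
\end{proof}

\subsection{Main Result}

The loss, $\mu_0$ and all distributions are fixed, while $K$, $\lambda$ and the $m_i$ are deterministic and may depend on $n$. Write $\epsilon(t)=U_1(t)+\eta_{11}$ and $m_*=\min_im_i$.

\begin{enumerate}[label=(A\arabic*)]
\setcounter{enumi}{2}
\item\label{A3} The $U_i$ are i.i.d., jointly measurable and have paths in $\mathcal L^2([0,1])$. The $\eta_{ij}$ are i.i.d. and independent of the $U_i$.
\item\label{A4} The $T_{ij}$ are i.i.d., independent of the $U_i$ and $\eta_{ij}$, with a density $q$ bounded away from zero and infinity on $[0,1]$.
\item\label{A5} For some $\kappa_0>0$, the function $H(x)=\max_{|u|\le\kappa_0}|\psi(x+u)|$ satisfies $\sup_t\E H(\epsilon(t))^2<\infty$. Further, $\E\psi(\epsilon(t))=0$ for all $t$, and for a function $\delta$ bounded away from zero and infinity,
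\begin{align*}
\omega(\kappa):=\sup_t\sup_{0<|u|\le\kappa}\big|u^{-1}\E\psi(\epsilon(t)+u)-\delta(t)\big|\to0\quad\text{as }\kappa\to0 .
\end{align*}
\item\label{A6} $d\to\infty$ and $\min\{d\log d/(nm_*),\ d^2/(nm)\}\to0$.
\end{enumerate}

Assumption \ref{A3} places no moment condition on the errors and no restriction on the dependence within the $U_i$. Assumption \ref{A5} identifies $\mu_0$. By monotonicity, if it holds for one selection of the subgradient of $\rho$, then it holds for the right derivative, after reducing $\kappa_0$ if necessary. It is therefore implied by conditions (A5) and (A7) of \citet{Kal}. We do not assume the uniform bound on the increments of $\psi$ or the mean-square Lipschitz condition of that paper. Assumption \ref{A6} ensures that the design covers every cell. It implies $d/(nm_*)\to0$, because $(nm_*)^{-2}\le(nm)^{-1}$.

From now on $\pi=q\delta$. Define
\begin{gather*}
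\mu_\lambda=\cA\mu_0,\qquad R=\mu_0-\mu_\lambda,\qquad \xi_n=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}\psi(\epsilon_{ij})\cK_{T_{ij}},\\
V_n=\frac1n+\frac d{nm},\qquad V_{n,\alpha}=\frac1{n^\alpha}\sum_{i=1}^n\Big(1+\frac d{m_i}\Big)^{\alpha-1},\qquad C_n=V_n+\|R\|^2 .
\end{gather*}
Note that $V_{n,2}=V_n$. For $\alpha\ge2$, Jensen's inequality gives $V_{n,\alpha}\ge V_n^{\alpha-1}$, with equality if the $m_i$ are equal.

\begin{theorem}
\label{thm:main}
Let \ref{A1}--\ref{A6} hold and let $\mu_0$ be continuous. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\sup_t\E H(\epsilon(t))^\alpha<\infty$ and $dV_{n,\alpha}=O(1)$ for some $\alpha\ge2$, or
\item $\psi$ is bounded.
\end{enumerate}
Then $L_n$ has a minimizer with probability tending to one and, uniformly over all minimizers,
\begin{align}
\label{eq:main}
\|\hmu-\mu_0\|^2=O_\PP(C_n),\qquad\|\hmu-\mu_\lambda-\xi_n\|_{r,\lambda}^2=o_\PP(C_n).
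\end{align}
In case (i), also $\|\hmu-\mu_0\|_\infty=o_\PP(1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lin}, $\|R\|_\infty\to0$. Put $e_{ij}=\epsilon_{ij}+R(T_{ij})$. Given $f\in S$ and subgradients $s_{ij}\in\partial\rho(e_{ij}-f(T_{ij}))$, write $a_k=|f|_k$ and define signed measures on $I_k$ by
\begin{gather*}
\Lambda_k(g)=dP_n[sg1_{I_k}]-d\int_{I_k}\pi Rg,\qquad W_k(g)=dP_n[\psi(\epsilon)g1_{I_k}],\\
\Gamma_k(g)=\Lambda_k(g)-W_k(g)+d\int_{I_k}\pi fg .
\end{gather*}
Since $2\lambda\langle\mu_\lambda^{(r)},g^{(r)}\rangle=\int\pi Rg$ on $S$, the subgradients of $L_n$ at $\mu_\lambda+f$ are exactly the functionals
\begin{align}
\label{eq:subgrad}
g\mapsto2\lambda\langle f^{(r)},g^{(r)}\rangle-d^{-1}\sum_k\Lambda_k(g).
\end{align}
So $\mu_\lambda+f$ is a minimizer if and only if \eqref{eq:E} holds for some choice of the $s_{ij}$. We measure the local bias and noise by $b_k=(d\int_{I_k}R^2)^{1/2}$, $z_k=[W_k]$ and
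\begin{align*}
\nu_k(\kappa)=\sup_{J\subset I_k}\sup_{|v|\le\kappa}d\,\big|(P_n-\E P_n)\big[\{\psi(e+v)-\psi(\epsilon)\}1_J\big]\big| ,
\end{align*}
where $J$ runs over intervals. By Lemma~\ref{lem:local} in the appendix, for every $N\in\mathbb N$ and $\|R\|_\infty\le\kappa\le\kappa_0/2$,
\begin{align}
\label{eq:gamma}
[\Gamma_k]\le N\nu_k(\kappa)+CN^{-1/2}a_k+C\omega(2\kappa)(a_k+b_k)\qquad\text{if }a_k\le\kappa/(2C_1).
\end{align}
We first construct $\tau_k$, not depending on $f$ or the $s_{ij}$, for which \eqref{eq:H1} and \eqref{eq:H2} hold for all $f\in S$.

\emph{Step 1: cells with little noise.} By \ref{F1} and \ref{F2},
\begin{align*}
[\Lambda_k]\le z_k+[\Gamma_k]+Ca_k,\qquad\Theta_k(f)-\Lambda_k(f)\ge ca_k^2-Ca_k(z_k+[\Gamma_k]).
\end{align*}
Fix $N$ large and $\kappa$ small in \eqref{eq:gamma}, with $a_*:=\kappa/(2C_1)\le1$. Put $t_k=C_2\{z_k+\nu_k(\kappa)+b_k\}$ for a large constant $C_2$. Then
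\begin{align}
\label{eq:small}
[\Lambda_k]\le C(a_k+t_k)\ \text{ if }a_k\le a_*,\qquad\Theta_k(f)-\Lambda_k(f)\ge ca_k^2\ \text{ if }t_k\le a_k\le a_* .
\end{align}
Call a cell \emph{good} if $t_k\le a_*$, and set $\tau_k=t_k$ on good cells.

Suppose that $I_k$ is good and $a_k>a_*$. Put $f_*=(a_*/a_k)f$ and let $\Lambda_k^*$ be a measure associated with $f_*$. Subgradients are monotone, so $-\Lambda_k(f)\ge-\Lambda_k^*(f)$. Applying \eqref{eq:small} to $f_*$ gives
\begin{align*}
\Theta_k(f)-\Lambda_k(f)\ge\frac{a_k}{a_*}\{\Theta_k(f_*)-\Lambda_k^*(f_*)\}\ge ca_*a_k .
\end{align*}
Thus \eqref{eq:H2} holds on good cells. For \eqref{eq:H1} it remains to show that $[\Lambda_k]\le C$.

In case (ii), Lemma~\ref{lem:bad} gives $\max_kdP_n[1_{I_k}]\le C$ with probability tending to one, and then $[\Lambda_k]\le C$ on all cells.

In case (i), we temporarily modify the objective. For observation $(i,j)$, replace $\rho$ by the convex function that equals $\rho$ on $[e_{ij}-\kappa,e_{ij}+\kappa]$ and whose right derivative is $\psi$ clipped to $[\psi(e_{ij}-\kappa),\psi(e_{ij}+\kappa)]$. The preceding arguments are unaffected, as they use only convexity and the loss within $\kappa/2$ of $e_{ij}$. Now $P_n[s1_J]$ lies between the two values $P_n[\psi(e\pm\kappa)1_J]$. Hence $[\Lambda_k]\le z_k+\nu_k(\kappa)+C\le C$ on good cells. By Lemma~\ref{lem:bad}, $\max_kt_k=o_\PP(1)$, so all cells are good with probability tending to one.

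\emph{Step 2: the other cells in case (ii).} By \ref{A5}, $\psi$ takes both signs. Hence $\operatorname{sign}(x)s\ge c$ for all $s\in\partial\rho(x)$ when $|x|$ exceeds some $x_0$. Let $Q_k\ge1$ be the variables of Lemma~\ref{lem:bad} for a small constant $\gamma_0$. If $|\epsilon_{ij}|\le Q_k$ and $|f(T_{ij})|>Q_k+\|R\|_\infty+x_0$, then $-s_{ij}f(T_{ij})\ge c|f(T_{ij})|$. Using the boundedness of $\psi$ otherwise, we get, for every $T_{ij}\in I_k$,
\begin{align*}
-s_{ij}f(T_{ij})\ge c|f(T_{ij})|-CQ_k-Ca_k1(|\epsilon_{ij}|>Q_k).
\end{align*}
Sum this inequality and use Lemma~\ref{lem:bad}, together with \ref{F1} for the function $|f|$. Uniformly in $k$ and $f$,
\begin{align*}
-\Lambda_k(f)\ge cd\int_{I_k}|f|-CQ_k-C\{\gamma_0+o_\PP(1)\}a_k .
\end{align*}
For $a_k\ge1$, \ref{F1} and \ref{F2} give $\Theta_k(f)+d\int_{I_k}|f|\ge ca_k^{-1}\{\Theta_k(f)+d\int_{I_k}f^2\}\ge ca_k$. Choose $\gamma_0$ small and $C_3\ge1$ large, and set $\tau_k=C_3Q_k$ on cells that are not good. With probability tending to one, \eqref{eq:H2} holds on all these cells. So does \eqref{eq:H1}, since $\tau_k\ge1$.

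For $0<\gamma\le a_*$ we have $\tau_k1(\tau_k>\gamma)\le C_3Q_k1(t_k>\gamma)$, and $\max_kb_k\to0$. Lemmas~\ref{lem:mom} and~\ref{lem:bad} therefore give, in both cases (i) and (ii),
\begin{align}
\label{eq:tau}
\frac1d\sum_k\tau_k^2=O_\PP(C_n),\qquad\frac1d\sum_k\tau_k^21(\tau_k>\gamma)=o_\PP(n^{-1})\quad\text{for every }\gamma>0 .
\end{align}

\emph{Step 3: existence and rate.} At $g=f$, the functional \eqref{eq:subgrad} is at least $d^{-1}\sum_k\{c\phi(a_k)-C\tau_k\}$. This is positive outside a ball of $S$, so there the objective increases along rays from $\mu_\lambda$. A continuous convex function attains its minimum on a closed ball of a Hilbert space, and hence a minimizer exists. Lemma~\ref{lem:loc} applies to every minimizer $\mu_\lambda+f$. With \eqref{eq:tau} it gives
\begin{align}
\label{eq:a}
\frac1d\sum_ka_k^2=O_\PP(C_n),\qquad\frac1d\sum_ka_k^21(a_k>\gamma)=o_\PP(n^{-1})\quad\text{for every }\gamma>0 .
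\end{align}

In case (i) it also gives $\|f\|_\infty\le C\max_k\tau_k=o_\PP(1)$. With probability tending to one, all minimizers of the modified objective thus satisfy $\|f\|_\infty<\kappa/2$. The two objectives agree when $\|f\|_\infty<\kappa$, so by convexity these points minimize $L_n$. A minimizer of $L_n$ with $\|f\|_\infty\ge\kappa/2$ would produce, along a segment of minimizers, one with $\|f\|_\infty=\kappa/2$. That point would minimize the modified objective, which is impossible. Hence the two sets of minimizers coincide. This proves the uniform consistency in case (i) and, by \ref{F2}, the first part of \eqref{eq:main} in both cases.

\emph{Step 4: linear representation.} At a minimizer, \eqref{eq:E} reads $\langle f-\xi_n,g\rangle_*=d^{-1}\sum_k\Gamma_k(g)$. Taking $g=f-\xi_n$ gives $\|f-\xi_n\|_{r,\lambda}^2\le Cd^{-1}\sum_k[\Gamma_k]^2$. Use \eqref{eq:gamma} with new parameters $N'$ and $\kappa'\le\kappa$ on the cells where $a_k\le\kappa'/(2C_1)$. In case (i) these are all the cells, with probability tending to one. In case (ii) the remaining cells satisfy $[\Gamma_k]\le C(1+a_k)\le C_{\kappa'}a_k$, so they contribute $o_\PP(n^{-1})$ by \eqref{eq:a}. Thus
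\begin{align*}
\|f-\xi_n\|_{r,\lambda}^2\le\frac{CN'^2}d\sum_k\nu_k(\kappa')^2+C\Big\{\frac1{N'}+\omega(2\kappa')^2\Big\}\frac1d\sum_k(a_k^2+b_k^2)+o_\PP(n^{-1}).
\end{align*}
By Lemma~\ref{lem:mom}, the first term has expectation at most $CN'^2\chi(\kappa')V_n$, where $\chi(\kappa')\to0$ as $\kappa'\to0$. Divide by $C_n$ and let $n\to\infty$, then $\kappa'\to0$, and then $N'\to\infty$.
\end{proof}

Theorem~1 of \citet{Kal} is stated as an inequality for $L_n$ on a sphere, from which \eqref{eq:old} is deduced; we compare the conclusions about $\hmu$. The conditions of that theorem imply \ref{A6} and (i) with $\alpha=2$, since $K^3=o(n)$ already gives $dV_n\to0$. By Lemma~\ref{lem:lin}, Theorem~\ref{thm:main} contains \eqref{eq:old}. For $r<j<p$ it also divides the penalty term by $d$, which is the analogue of the boundary bias found for smoothing splines by \citet{RR}. For equal $m_i$, \ref{A6} follows from (i) and $d\to\infty$, and the admissible ranges are as follows.
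\begin{center}
\begin{tabular}{lll}
Score & \citet{Kal} & Theorem~\ref{thm:main}\\ \hline
two moments & $K=o(n^{1/3-\varepsilon})$ & $d=O(\min\{n,(nm)^{1/2}\})$\\
$\alpha$ moments & $K=o(n^{1/3-\varepsilon})$ & $d=O(\min\{n^{\alpha-1},(nm)^{1-1/\alpha}\})$\\
bounded & $K=o(n^{1/3-\varepsilon})$ & $d\log d=o(nm)$
\end{tabular}
\end{center}
For Lipschitz scores, $1/3$ becomes $1/2$ in the middle column.

The wider ranges contain optimal tunings that were previously excluded. Let $\mu_0\in H^r$, $d=\min\{n^{1/(2r)},(nm)^{1/(2r+1)}\}$ and $\lambda=d^{-2r}$. Then case (i) with $\alpha=2$ gives the rate $n^{-1}+(nm)^{-2r/(2r+1)}$ for every $K\in[d,\infty]$ and arbitrary $m_i$. This includes $r=1$, whereas for $j=r=1$ the bound \eqref{eq:old} exceeds $n^{-2/3}$ under $K^3=o(n)$. If $\psi$ is bounded, $m_*\asymp m$ and $\mu_0$ is H\"older smooth of any order $\beta\in(0,r]$, then $d\asymp(nm)^{1/(2\beta+1)}$ gives the rate $n^{-1}+(nm)^{-2\beta/(2\beta+1)}$.

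The linear representation also identifies the error itself. Define the i.i.d. centred processes and the constant
\begin{align*}
\Psi_i(t)=\frac{\E[\psi(U_i(t)+\eta_{i1})\mid U_i]}{\delta(t)},\qquad v_n=\frac1{nm}\int_0^1q(t)\,\E[\psi(\epsilon(t))^2]\,\|\cK_t\|^2\dd t,
\end{align*}
and let $\bar\Psi_n=n^{-1}\sum_i\Psi_i$. By Lemma~\ref{lem:lin}, $v_n\asymp d/(nm)$ unless $\psi(\epsilon_{11})=0$ almost surely.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:main},
\begin{align*}
\|\hmu-\mu_0\|^2=\|\bar\Psi_n-R\|^2+v_n+o_\PP(C_n).
\end{align*}
If in addition $d/m\to0$ and $n\|R\|^2\to0$, then $n^{1/2}(\hmu-\mu_0)$ converges weakly in $\mathcal L^2([0,1])$ to a centred Gaussian element with covariance $\E[\Psi_1(s)\Psi_1(t)]$.
\end{corollary}

\begin{proof}
Let $U=(U_1,\ldots,U_n)$. Then $\E[\xi_n\mid U]=\cA\bar\Psi_n$, and $n\E\|\cA\bar\Psi_n-\bar\Psi_n\|^2=\E\|\cA\Psi_1-\Psi_1\|^2\to0$ by Lemma~\ref{lem:lin} and dominated convergence. With $\xi_n'=\xi_n-\cA\bar\Psi_n$ we therefore have, in $\mathcal L^2$,
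\begin{align}
\label{eq:expand}
\hmu-\mu_0=\bar\Psi_n-R+\xi_n'+o_\PP(C_n^{1/2}).
\end{align}
Here $\xi_n'=\sum_{i,j}X_{ij}$, where the $X_{ij}=(nm_i)^{-1}\{\psi(\epsilon_{ij})\cK_{T_{ij}}-\cA\Psi_i\}$ are independent and centred given $U$. Thus $\E\|\xi_n'\|^2=v_n+O(1/(nm))=v_n+o(V_n)$. The second assertion now follows from the central limit theorem for i.i.d. square-integrable elements of a Hilbert space.

For fixed $v$ we have $\langle\cK_t,v\rangle=\cA(v/\pi)(t)$, so $\E\langle\xi_n',v\rangle^2\le C\|v\|^2/(nm)\le C\|v\|^2V_n/d$. Hence $\langle\xi_n',R\rangle=o_\PP(C_n)$. Let $\mathsf P_l$ project onto the first $l$ elements of an orthonormal basis. Splitting the inner product accordingly gives
\begin{align*}
\E|\langle\xi_n',\bar\Psi_n\rangle|\le CV_n\big\{(l/d)^{1/2}+(\E\|\Psi_1-\mathsf P_l\Psi_1\|^2)^{1/2}\big\},
\end{align*}
so this cross term is $o_\PP(V_n)$.

It remains to show that $\|\xi_n'\|^2-\E\|\xi_n'\|^2=o_\PP(V_n)$. Replacing $\psi$ by $\psi1(|\psi|\le M)$ changes $\xi_n'$ by a term with mean square at most $CV_n\int\E[\psi(\epsilon(t))^21(|\psi(\epsilon(t))|>M)]\dd t$. The integral vanishes as $M\to\infty$, so we may take $\psi$ bounded. Then
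\begin{align*}
\|X_{ij}\|^2\le Cd(nm_i)^{-2},\qquad\E[\langle X_{ij},v\rangle^2\mid U]\le C(nm_i)^{-2}\|v\|^2 .
\end{align*}
The off-diagonal part of $\|\sum X_{ij}\|^2$ is centred and has variance at most $Cd/(nm)^2$. The diagonal part is a sum of $n$ independent terms bounded by $Cd/(n^2m_i)$, so its variance is at most $C\{d/(nm_*)\}\,n^{-1}d/(nm)$. Both bounds are $o(V_n^2)$. Squaring \eqref{eq:expand} completes the proof.
\end{proof}

\section{Sharpness of the Growth Conditions}
\label{sec:4}

When $dV_{n,\alpha}$ is unbounded, the score of a single curve can outweigh all other observations in a cell. The next result shows that the rate can then fail.

\begin{theorem}
\label{thm:sharp}
Let $m_i=m$ for all $i$, and let $(m,K,\lambda)$ be any sequence satisfying \ref{A2}, $d\to\infty$ and $V_n\to0$. Suppose that $dV_{n,\alpha}$ is unbounded, and that either
\begin{enumerate}[label=(\alph*)]
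\item $\alpha=2$, or
\item $\alpha\ge2$ and $\lambda=0$.
\end{enumerate}
Then there exist an even convex loss with Lipschitz score and a fixed symmetric error process such that, with $\mu_0=0$, $q=1$ and $\eta_{ij}=0$, assumptions \ref{A1}--\ref{A5} hold, $\sup_t\E H(\epsilon(t))^\alpha<\infty$, and the following is true for every choice of minimizers. In case (a), $\|\hmu-\mu_0\|^2/C_n$ is not bounded in probability. In case (b), $\|\hmu-\mu_0\|$ is not bounded in probability.
\end{theorem}

\begin{proof}
Here $C_n=V_n$. Put $F=(dV_n^{\alpha-1})^{1/(\alpha+1/4)}$ and $\ell=F^{1/2}$. Let $a=F^{4/3}$ in case (a) and $a=d$ in case (b). Pass to a subsequence, indexed by $s=1,2,\ldots$, along which $V_s\le4^{-s}$, $F_s\ge16^s$ and $a_{s+1}\ge2a_s$. Along it, $1\le\ell\le d$.

Let $\psi$ be the odd function that interpolates $\psi(0)=0$ and $\psi(a_s)=s$ linearly, and let $\rho(x)=\int_0^x\psi$. The function $\psi$ is Lipschitz, unbounded and concave on $\mathbb R_+$. Put $y_s=\psi^{-1}(F_s/V_s)$. Since $\psi(2a_s)\le2s\le F_s/V_s$, we have $y_s\ge2a_s$, and concavity gives
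\begin{align}
\label{eq:force}
\psi(y_s-a_s)\ge F_s/(2V_s).
\end{align}

With probability $V_s$, let $U_1=\pm y_s1_J$, where the sign is symmetric and $J$ is chosen uniformly among $\lceil d_s\rceil$ equal intervals partitioning $[0,1]$. With the remaining probability, which is at least $2/3$, let $U_1=0$. The law of $U_1(t)$ is symmetric and does not depend on $t$, and
\begin{align*}
\E|\psi(U_1(t))|^\alpha\le\sum_s\frac{V_s}{d_s}\Big(\frac{F_s}{V_s}\Big)^\alpha=\sum_sF_s^{-1/4}\le1 .
\end{align*}
By symmetry, $u^{-1}\E\psi(U_1(t)+u)=\E[\psi(|U_1(t)|+u)-\psi(|U_1(t)|-u)]/(2u)$. By dominated convergence this has a positive limit as $u\to0$. The assumptions therefore hold.

Fix a large $s$ and drop it from the subscripts. Let $G_i$ be the event that $U_i=+y1_J$ for some $J$ and that this $J$ contains at least $\max\{1,m/(2\lceil d\rceil)\}$ of the points $T_{ij}$. The Paley--Zygmund inequality for a binomial variable gives $\PP(G_i)\ge cV\min(1,m/d)\ge c/n$, while $\PP(G_i)\le1/4$. The $G_i$ are independent, so one of them occurs with probability at least $c$. Condition on the first such index and on its interval $J$. Let $g$ be $a$ times the function in \ref{F4}, and let $\widetilde J$ be its support.

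By \eqref{eq:force}, the observations of this curve in $J$ contribute at least
\begin{align*}
\frac1{nm}\max\Big\{1,\frac m{2\lceil d\rceil}\Big\}\frac{aF}{2V}\ge\frac{caF}d
\end{align*}
to $L_n(0)-L_n(g)$. For every other observation, convexity of $\rho$ and subadditivity of $\psi$ on $\mathbb R_+$ give
\begin{align*}
\rho(\epsilon-g)-\rho(\epsilon)\le a\{|\psi(\epsilon)|+s\}1_{\widetilde J}.
\end{align*}
The conditioning leaves later curves unchanged and at most doubles expectations of nonnegative functions of each earlier curve. The remaining points of the selected curve are uniform outside $J$ and have zero errors. By Markov's inequality, with conditional probability at least $1/2$ these observations cost at most $Cas\ell/d=o(aF/d)$. The penalty is zero in case (b), and in case (a) it is at most $Ca^2\ell^{1-2r}/d\le CaF^{5/6}/d$. Hence $L_n(0)-L_n(g)\ge caF/d$ with probability at least $c$.

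On the other hand, convexity gives, for every $f\in S$,
\begin{align*}
L_n(0)-L_n(f)\le\langle\xi_n,f\rangle_*-\lambda\|f^{(r)}\|^2\le\|f\|^2+C\|\xi_n\|_{r,\lambda}^2 .
\end{align*}
As $\langle\xi_n,f\rangle_*=d^{-1}\sum_kW_k(f)$, we have $\|\xi_n\|_{r,\lambda}^2\le Cd^{-1}\sum_kz_k^2=O_\PP(V)$ by Lemma~\ref{lem:mom}. Since $L_n(\hmu)\le L_n(g)$, it follows that $\|\hmu\|^2\ge caF/d-O_\PP(V)$ with probability at least $c$. Finally, $aF/d=VF^{1/12}$ in case (a) and $aF/d=F$ in case (b).
\end{proof}

The example in (a) satisfies all the assumptions of \citet{Kal} on the loss, the errors and the design. Along the subsequence, $K^{-2j}+\lambda^2d^{2r}\le2d^{-2}\le2V_n$, so \eqref{eq:old} fails as well. Thus, for equal $m_i$, $d\to\infty$ and $V_n\to0$, \emph{the rate \eqref{eq:old} holds for all losses and error laws allowed in that paper if and only if $dV_n=O(1)$}.

The logarithm in case (ii) cannot be removed in general either. Let $m_i=m$, $\lambda=0$, $K\to\infty$ and $K\log K/(nm)\to\infty$. There are at least $cK$ B-splines with disjoint supports, and each support is free of sampling points with probability at least $e^{-Cnm/K}=K^{-o(1)}$. These events are pairwise negatively correlated, so by Chebyshev's inequality one of them occurs with probability tending to one. The set of minimizers is then unbounded.

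\section{Conclusion}
\label{sec:5}

The admissible size of a penalized spline M-estimator is determined by its effective dimension and by the tails of the score. With a bounded score, the linear approximation is valid as soon as the design covers the cells, even when there are many more cells than curves. With an unbounded score there is a threshold, beyond which the rate can fail.

Some questions remain. Our necessity results concern equal $m_i$ and the class of all convex losses, and a particular loss may allow a wider range. For $\alpha>2$ we have proved necessity only for $\lambda=0$, and a penalty may move the threshold. Data-driven choices of $\lambda$ are not covered.

\section{Appendix: Technical Lemmas}

We use the notation of the proof of Theorem~\ref{thm:main} and assume \ref{A1}--\ref{A5}. Whenever $\kappa$ appears, $\|R\|_\infty\le\kappa\le\kappa_0/2$.

\begin{lemma}
\label{lem:local}
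Inequality \eqref{eq:gamma} holds for every $f\in S$ and every choice of the $s_{ij}$.
\end{lemma}

\begin{proof}
For an interval $J\subset I_k$,
\begin{align*}
\Gamma_k(J)=dP_n[\{s-\psi(\epsilon)\}1_J]-d\int_J\pi(R-f).
\end{align*}
Divide $J$ into $N$ equal pieces. On a piece $J'$, let $v=\sup_{J'}(-f)$. Then $|v|\le C_1a_k\le\kappa/2$ and, by \ref{F1}, $|v+f|\le CN^{-1/2}a_k$ on $J'$. Since $s_{ij}\le\psi(e_{ij}+v)$ for $T_{ij}\in J'$, assumption \ref{A5} gives
\begin{align*}
\Gamma_k(J')\le\nu_k(\kappa)+d\int_{J'}\pi(v+f)+\omega(2\kappa)\,d\int_{J'}q\,|R+v| .
\end{align*}
Summing over the pieces and using $d\int_{I_k}|R|\le Cb_k$ gives the upper bound. For the lower bound, use $s_{ij}\ge\psi(e_{ij}+v)$ for $v<\inf_{J'}(-f)$, and let $v$ increase to this infimum.
\end{proof}

The next two lemmas rest on two observations. The first is a moment bound. For a Borel function $G\ge0$, put $F_{ik}=d(nm_i)^{-1}\sum_jG(\epsilon_{ij})1_{I_k}(T_{ij})$. Then, for $\alpha\ge2$,
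\begin{align}
\label{eq:block}
\sum_i\E F_{ik}^\alpha\le CV_{n,\alpha}\,d\int_{I_k}\E G(\epsilon(t))^\alpha\dd t .
\end{align}
Indeed, if curve $i$ has $N_{ik}$ points in $I_k$, H\"older's inequality bounds the $\alpha$th power of the sum over $j$ by $N_{ik}^{\alpha-1}\sum_jG(\epsilon_{ij})^\alpha1_{I_k}(T_{ij})$. Given $(T_{ij},\epsilon_{ij})$ with $T_{ij}\in I_k$, the variable $N_{ik}-1$ is binomial with mean at most $Cm_i/d$. So $N_{ik}^{\alpha-1}$ has conditional mean at most $C(1+m_i/d)^{\alpha-1}$, and \eqref{eq:block} follows.

The second is an entropy bound. The variables $z_k$ and $\nu_k(\kappa)$ are the suprema of $d|(P_n-\E P_n)h|$ over the classes of functions of $(t,x)$
\begin{align*}
\{\psi(x)1_J(t):J\subset I_k\},\qquad\{(\psi(x+R(t)+v)-\psi(x))1_J(t):J\subset I_k,\ |v|\le\kappa\}.
\end{align*}
These have envelopes $G=H$ and $G(x)=\psi(x+2\kappa)-\psi(x-2\kappa)\le2H(x)$, respectively. Let $\mathbb Q$ be a finite measure on $I_k\times\mathbb R$ that integrates $G$, and let $0<u<1$. Then:
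\begin{quote}
(B) Each class is covered by $(C/u)^3$ brackets of $\mathcal L^1(\mathbb Q)$ size at most $u\int G\dd\mathbb Q$, whose endpoints are bounded in absolute value by $G1_{I_k}$.
\end{quote}
To see this, note that each member is a product of at most three factors, each monotone in one real parameter: $v$ or an endpoint of $J$. As in the Glivenko--Cantelli theorem, cut the range of $v$ at $O(1/u)$ quantiles of the monotone function $v\mapsto\int\{\psi(x+R(t)+v)-\psi(x)\}\dd\mathbb Q$. Cut $I_k$ at $O(1/u)$ quantiles of the $t$-marginal of $G\dd\mathbb Q$. In both cases use one-sided limits at the cut points, and then combine the resulting brackets.

\begin{lemma}
\label{lem:mom}
Let $\chi(\kappa)=\int_0^1\E\{\psi(\epsilon(t)+2\kappa)-\psi(\epsilon(t)-2\kappa)\}^2\dd t$. Then $\chi(\kappa)\to0$ as $\kappa\to0$, and
\begin{align*}
\frac1d\sum_k\E z_k^2\le CV_n,\qquad\frac1d\sum_k\E\nu_k(\kappa)^2\le C\chi(\kappa)V_n .
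\end{align*}
\end{lemma}

\begin{proof}
The increment in the definition of $\chi$ is nonnegative and decreases as $\kappa\downarrow0$. Its mean tends to zero by \ref{A5}, so it tends to zero almost surely. Dominated convergence gives $\chi(\kappa)\to0$.

Take either class, with its envelope $G$, and put $\zeta_i(h)=d(nm_i)^{-1}\sum_jh(T_{ij},\epsilon_{ij})$. These processes are independent over $i$. By symmetrization, $\E\sup_h|\sum_i\{\zeta_i(h)-\E\zeta_i(h)\}|^2\le4\E\sup_h|\sum_i\sigma_i\zeta_i(h)|^2$, with independent random signs $\sigma_i$.

Condition on the data, and let $\mathbb Q$ put mass $F_{ik}d/(nm_i)$ at each $(T_{ij},\epsilon_{ij})$ with $T_{ij}\in I_k$. Then
\begin{align*}
\int G\dd\mathbb Q=\sum_iF_{ik}^2,\qquad\sum_i|\zeta_i(h)-\zeta_i(h')|^2\le2\int|h-h'|\dd\mathbb Q .
\end{align*}
By (B), the set of vectors $(\zeta_i(h))_i$, which contains zero, is covered by $(C/u)^6$ Euclidean balls of radius $u(\sum_iF_{ik}^2)^{1/2}$. Dudley's inequality bounds the root mean square of the supremum of a Rademacher process by a constant times the integral of the square root of the log covering number \citep[Section~2.2]{VW}. The conditional second moment is thus at most $C\sum_iF_{ik}^2$. Now apply \eqref{eq:block} with $\alpha=2$ and sum over $k$.
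\end{proof}

\begin{lemma}
\label{lem:bad}
Assume the conditions of Theorem~\ref{thm:main}. Fix $\kappa$, and for $\gamma>0$ let $D_k(\gamma)=\{z_k+\nu_k(\kappa)>\gamma\}$.
\begin{enumerate}
\item $\max_k\sup_{J\subset I_k}d\,|P_n[1_J]-\int_Jq|=o_\PP(1)$.
\item In case (i), $\PP(\bigcup_kD_k(\gamma))\to0$ for every $\gamma>0$.
\item In case (ii), for every $\gamma_0>0$ there are random variables $Q_k\ge1$ such that, for every $\gamma>0$,
\begin{align*}
\PP\Big(\max_kdP_n[1_{I_k}1(|\epsilon|>Q_k)]>\gamma_0\Big)\to0,\qquad\frac1d\sum_kQ_k^21_{D_k(\gamma)}=o_\PP(n^{-1}).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_k(t,x)$ be functions with $|h_k|\le M1_{I_k}(t)$, which may depend on $U=(U_1,\ldots,U_n)$. Given $U$, the variable $dP_nh_k$ is a sum of independent terms bounded by $Md/(nm_*)$, with total variance at most $CM^2d/(nm)$. By Bernstein's and Chebyshev's inequalities, it deviates from its conditional mean by a fixed amount with probability at most $C\min\{e^{-cnm_*/d},d/(nm)\}$. A union bound and \ref{A6} give
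\begin{align}
\label{eq:obs}
\max_kd\,\big|P_nh_k-\E[P_nh_k\mid U]\big|=o_\PP(1).
\end{align}
Part~1 follows by applying this to indicators of intervals whose endpoints lie on a fine equidistant grid in each cell.

If these $h_k$ are deterministic, then $d\,\E[P_nh_k\mid U]$ is an average of $n$ i.i.d. bounded functions of the $U_i$. Let $B_k$ be the event that it deviates from its mean by more than a fixed amount. One curve changes the average by $O(1/n)$, so Hoeffding's inequality gives
\begin{align}
\label{eq:hoeff}
\PP(B_k\mid U_i)\le Ce^{-cn}\quad\text{for every }i .
\end{align}

Now apply (B) with $\mathbb Q$ equal to $d$ times the law of $(T_{11},\epsilon_{11})$ restricted to $I_k\times\mathbb R$, for which $\int G\dd\mathbb Q\le C$. It shows that $D_k(\gamma)$ is contained in a union of events $\{d|(P_n-\E P_n)h_k|>\gamma/4\}$, with deterministic $h_k$ satisfying $|h_k|\le2H1_{I_k}$. The number of these events is bounded independently of $n$ and $k$. It therefore suffices to treat one such function per cell.

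\emph{Case (i).} We have $d=O(V_n^{1-\alpha})=O(n^{\alpha-1})$ and $V_n\to0$. Hence $de^{-cn}\to0$ and $de^{-c/V_n}\to0$. For fixed $M$, \eqref{eq:obs} and \eqref{eq:hoeff} show that $\max_kd|(P_n-\E P_n)[h_k1(H\le M)]|=o_\PP(1)$.

For the remaining part we use the Fuk--Nagaev inequality \citep[Corollary~1.8]{Nag}: independent centred variables $Z_i$ satisfy, for $\alpha\ge2$ and $x>0$,
\begin{align*}
\PP\Big(\Big|\sum_iZ_i\Big|>x\Big)\le C_\alpha x^{-\alpha}\sum_i\E|Z_i|^\alpha+2\exp\Big(-\frac{c_\alpha x^2}{\sum_i\E Z_i^2}\Big).
\end{align*}
Apply it to the contributions of the $n$ curves, and use \eqref{eq:block} with exponents $\alpha$ and $2$. This gives
\begin{align*}
&\sum_k\PP\big(d|(P_n-\E P_n)[h_k1(H>M)]|>\gamma/8\big)\\
&\qquad\le C\,dV_{n,\alpha}\int_0^1\E\big[H(\epsilon(t))^\alpha1(H(\epsilon(t))>M)\big]\dd t+Cde^{-c/V_n},
\end{align*}
with constants that do not depend on $M$. Let $n\to\infty$ and then $M\to\infty$ to obtain Part~2.

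\emph{Case (ii).} Let $\gamma_1>0$, and choose $M\ge1$ with $\PP(\|U_1\|>M)\le\gamma_1$ and $\PP(|\eta_{11}|>M)\le\gamma_1$. Define
\begin{align*}
u_k^2=\frac dn\sum_{i=1}^n1(\|U_i\|\le M)\int_{I_k}U_i^2,\qquad Q_k=M+\gamma_1^{-1/2}u_k .
\end{align*}
If $|\epsilon_{ij}|>Q_k$, then $|\eta_{ij}|>M$ or $|U_i(T_{ij})|>\gamma_1^{-1/2}u_k$. Markov's inequality, applied to the curves with $\|U_i\|\le M$, gives
\begin{align*}
d\,\E\big[P_n[1_{I_k}1(|\epsilon|>Q_k)]\,\big|\,U\big]\le C\Big\{\gamma_1+\frac1n\sum_{i=1}^n1(\|U_i\|>M)\Big\}.
\end{align*}
For $\gamma_1$ small, the first claim of Part~3 follows from the law of large numbers and \eqref{eq:obs}.

The functions $h_k$ are now bounded. By \eqref{eq:obs}, outside one event of vanishing probability, $d|(P_n-\E P_n)h_k|>\gamma/4$ implies $B_k$, defined with deviation $\gamma/8$. Condition the $i$th term of $u_k^2$ on $U_i$ and apply \eqref{eq:hoeff}. Since $d^{-1}\sum_ku_k^2\le M^2$,
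\begin{align*}
\frac1d\sum_k\E[Q_k^21_{B_k}]\le Ce^{-cn}\,\frac1d\sum_k(1+\E u_k^2)\le Ce^{-cn}=o(n^{-1}).
\end{align*}
Markov's inequality gives the second claim.
\end{proof}

\end{document}
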